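# A Trichotomy for Learning Solutions to Conjunctive Queries under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Valeriote determined, under cryptographic assumptions, the finite structures over which solution spaces of conjunctive queries are learnable under arbitrary distributions. We show that the boundary moves when examples are uniform, and we locate it for queries of unrestricted size. For every finite structure with at least two elements and every sufficiently small constant error, the number of labels needed to learn an $n$-ary solution space is $\Theta(\log n)$, $\Theta(n)$, or $2^{\Omega(\sqrt n)}$. The bounds are unconditional and the cases are characterized algebraically. In the first two cases, which include structures that are hard under arbitrary distributions, the learner runs in polynomial time for each fixed error. We also construct a three-element structure in the third case that is learnable with membership queries in time polynomial in the query size.

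**Keywords:** conjunctive queries, uniform distribution, lower bounds, cube term blockers, absorption

## 1. Introduction

### 1.1. Overview

Fix a finite relational structure $\mathbf B$. A conjunctive query with $n$ free variables defines a subset of $B^n$, its solution space. Chen and Valeriote (2019) proved that these sets are efficiently learnable when the polymorphisms of $\mathbf B$ generate a congruence modular variety, and cryptographically hard to predict otherwise. Their reductions choose the distribution of examples. We ask how much of the hardness remains when that distribution is uniform on $B^n$.

**Example 1** Over the Boolean structure with the singleton relations and the ternary Horn clauses, the zero set of a monotone circuit has a definition of linear size. This structure therefore stays cryptographically hard under the uniform distribution (Dachman-Soled et al., 2009).

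**Example 2** Regard the same relations as relations on $\mathbb Z_3=\{0,1,2\}$, and add the graph of $x\mapsto x+1$. This structure is still hard under arbitrary distributions. We will see that $O(\log n)$ uniform examples suffice to learn its solution spaces to any fixed error.

### 1.2. Related Previous Work

Dalmau (1999) classified the Boolean structures. Idziak et al. (2010) gave a learner for all structures with few subpowers, whose running time does not depend on the size of the query. By Barto (2018), these are the congruence modular structures, and Chen and Valeriote (2019) proved all others hard. These classifications are distribution-free. We know of no earlier one for the uniform distribution.

The closest algebraic work is that of Kearnes, Kiss and Szendrei (2015). For a finite algebra $\mathbb A$ with few subpowers, they show that each maximal subalgebra of $\mathbb A^n$ comes from boundedly many coordinates or from an abelian quotient. They deduce that $\mathbb A^n$ needs $\Theta(\log n)$ or $\Theta(n)$ generators. For arbitrary finite algebras, Zhuk (2019) proved that this number is polynomially bounded or exponential. Our boundary differs from his, since the two-element semilattice has polynomially generated powers but falls on our hard side.

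Our criterion uses the cube term blockers of Marković, Maróti and McKenzie (2012). They proved that a finite idempotent algebra has few subpowers exactly when *none of its subalgebras* has a blocker.

### 1.3. Contributions

We show that under the uniform distribution, for queries of unrestricted size, what matters is whether *the algebra itself* has a blocker (Theorem 5). The main step is a structure theorem in the spirit of Kearnes, Kiss and Szendrei under this weaker hypothesis (Theorem 12). Their tools rely on congruence modularity, whereas we do not even assume a Taylor term.

Under arbitrary distributions, the boundary is the same whether or not the learner is allowed time polynomial in the size of the query. Theorem 6 shows that this fails under the uniform distribution.

## 2. Preliminaries

### 2.1. Concept Learning

Let $q=|B|\ge2$, and let $\mu$ be the uniform measure on $B^n$. The *distance* between two sets is the measure of their symmetric difference. Constants and polynomials may depend on $\mathbf B$.

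A learner receives $n$ and $\epsilon$. It obtains *labels* $[x\in R]$ of an unknown solution space $R\subseteq B^n$, either at uniform random points or through membership queries. It then receives a fresh uniform point and, without further labels, must classify it with error probability at most $\epsilon$. Let $\mathrm{Lab}_{\mathbf B}(n,\epsilon)$ be the least worst-case number of labels used by a learner that succeeds for every $R$.

The structure is *polynomially predictable under the uniform distribution* if some learner, also given a bound $s$ on the size of the query, runs in time polynomial in $s$, $n$ and $1/\epsilon$.

### 2.2. Algebras

Let $\mathbb A$ be the algebra on $B$ whose operations are the idempotent polymorphisms of $\mathbf B$. Every solution space is a subuniverse of a power of $\mathbb A$. Unless stated otherwise, algebras are finite, idempotent and of a common signature. Subuniverses of their products are closed under intersection, projection, and fixing coordinates to constants. We write $x_J$ and $R_J$ for projections to a set $J$ of coordinates.

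**Definition 1** A *blocker* of an algebra $X$ is a set $\emptyset\ne C\subsetneq X$ such that every term $t$ has an index $j$ for which $x_j\in C$ implies $t(x_1,\dots,x_m)\in C$. A *linear quotient* of $X$ is a nonconstant homomorphism into an algebra whose universe is an abelian group and whose operations are additive.

A blocker is a subuniverse, and is also called a proper projective subuniverse. A nonempty subuniverse $D$ *absorbs* $X$ if some term takes a value in $D$ whenever at most one argument is outside $D$.

Let $T$ be a set of coordinates of a relation $E$. Two tuples on $T$ are *linked in $E$* if they are joined by a chain of tuples on $T$ in which any two consecutive ones are completed to members of $E$ by the same values outside $T$.

## 3. Algebras Without Blockers

A term $t$ is *transitive* on $X$ if it remains onto $X$ after any one argument is fixed to any value. The next two lemmas come from the theory of Barto and Kozik (2012, 2017). We include their short proofs.

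**Lemma 2** *An algebra has no blocker if and only if it has a transitive term. Finitely many such algebras have a common transitive term.*

**Proof** A transitive term excludes blockers. For the converse, write $f_j[S]=f(X,\dots,S,\dots,X)\supseteq S$, with $S$ in position $j$. Let $f*g$ be $f$ applied to copies of $g$ on disjoint variables. Then $(f*g)_{(j,k)}[S]=f_j[g_k[S]]$.

If there is no blocker, each nonempty proper $S$ has a term $f$ with $f_j[S]\supsetneq S$ for all $j$. The $*$-product of these terms enlarges every such $S$ in every position, so its $|X|$-th power is transitive. Finally, $f*g$ is transitive whenever $f$ or $g$ is. ■

Call an algebra *transitive* if it has no blocker. By Lemma 2, finite products and homomorphic images of transitive algebras are transitive. A transitive algebra is *stable* if it has no proper absorbing subuniverse. Finite products of stable algebras are stable, because projections and nonempty fibers of absorbing subuniverses are absorbing.

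**Lemma 3** *Let $X,Y$ be stable. If $E\le X\times Y$ is subdirect and connected as a bipartite graph, then $E=X\times Y$.*

**Proof** Suppose first that some element of $X$ is adjacent to all of $Y$. Such elements form a subuniverse, which absorbs $X$ by any term transitive on $Y$. So $E$ is full. The same holds with the sides exchanged.

Suppose next that any $k\ge2$ elements of $X$ have a common neighbor. Fix $a_1,\dots,a_{k-1}$. The pairs $(x,x')$ such that $a_1,\dots,a_{k-1},x,x'$ have a common neighbor form a symmetric subuniverse of $X^2$ in which $a_1$ is adjacent to everything. This subuniverse is full by the first paragraph. Inductively, all of $X$ has a common neighbor, so $E$ is full.

In general, $(E\circ E^{-1})^{2^j}=X^2$ for some $j$. The second paragraph lets us decrease $j$ to $0$, and then applies to $E$. ■

The following lemma adapts the usual argument that absorption preserves connectivity (see Barto and Kazda, 2016).

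**Lemma 4** *Let $E\le V\times W\times Z$ project onto $V\times Z$, with $Z$ transitive. If $v,v'\in V$ are linked in $E$, then they are linked in $E_z=\{(v,w):(v,w,z)\in E\}$ for every $z\in Z$.*

**Proof** We may assume $(v,w,z'),(v',w,z')\in E$. Let $t$ be $m$-ary and transitive on $Z$. Put $v_j=t(v',\dots,v',v,\dots,v)$ with $j$ copies of $v'$, so that $v_0=v$ and $v_m=v'$.

Given $j\geq 1$, choose $z_1,\dots,z_m$ with $z_j=z'$ and $t(z_1,\dots,z_m)=z$. Put $w_j=w$. Choose $w_i$ with $(v',w_i,z_i)\in E$ for $i<j$, and with $(v,w_i,z_i)\in E$ for $i>j$. Then $t(w_1,\dots,w_m)$ is a common neighbor of $v_{j-1}$ and $v_j$ in $E_z$. ■

Applied to the graph of a homomorphism $\varphi:V\times Z\to W$, with $Z$ transitive, this gives

$$\varphi(v,z)=\varphi(v',z)\text{ for some }z\quad\Longrightarrow\quad\varphi(v,z)=\varphi(v',z)\text{ for all }z.\tag{1}$$

## 4. Main Theorems

**Theorem 5** *Let $\mathbf B$ be a finite structure with at least two elements. There is $\epsilon_0>0$ such that the following hold for each fixed $0<\epsilon\le\epsilon_0$.*

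1. *If $\mathbb A$ has no blocker and no linear quotient, then $\mathrm{Lab}_{\mathbf B}(n,\epsilon)=\Theta(\log n)$.*
2. *If $\mathbb A$ has no blocker but has a linear quotient, then $\mathrm{Lab}_{\mathbf B}(n,\epsilon)=\Theta(n)$.*
3. *If $\mathbb A$ has a blocker, then $\mathrm{Lab}_{\mathbf B}(n,\epsilon)=2^{\Omega(\sqrt n)}$.*

*The upper bounds are attained without membership queries, in time $\mathrm{poly}(n,1/\epsilon)$ in case 1 and $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$ in case 2.*

**Proof** Proposition 14 gives the upper bounds, and Proposition 16 the lower bounds. ■

Example 2 has the commutative polymorphism defined by $x\cdot x=x\cdot(x+1)=x$. A blocker containing $x+1$ would contain $x$, so there is none. In a linear quotient $\varphi$, this operation would have the form $\alpha(a)+\alpha(b)$. Then $\alpha\varphi(x+1)=\alpha\varphi(x)$, and $\varphi=2\alpha\varphi$ would be constant. So Example 2 is in case 1, and the hardness theorem of Chen and Valeriote does not extend to the uniform distribution.

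The lower bound in case 3 uses very long queries. It cannot in general be turned into hardness for short ones.

**Theorem 6** *There is a three-element structure in case 3 that is polynomially predictable with membership queries under the uniform distribution.*

Our methods also determine how many random tuples generate a power. The proof is at the end of Section 7.

**Theorem 7** *Let $\mathbb A$ be any finite idempotent algebra with at least two elements. The number of independent uniform tuples needed to generate $\mathbb A^n$ with probability at least $1/2$ is $\Theta(\log n)$, $\Theta(n)$ or $2^{\Theta(n)}$, according to the three cases of Theorem 5.*

## 5. Linked Relations of Large Arity

Let $R\le\prod_{i\in I}X_i$, and write $X_S=\prod_{i\in S}X_i$. A subuniverse $W\le X_S$ *repairs $R$ at $S$* if every assignment outside $S$ is completed to a member of $R$ by some element of $W$. If $X_S$ does so, then $S$ is a *repair set*.

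**Proposition 8** *For each finite set $\mathcal X$ of transitive algebras there is $K\ge2$ with the following property. Let $R\le\prod_{i\in I}X_i$, with all $X_i\in\mathcal X$, and suppose that every singleton is a repair set. Let $T\subseteq I$ be nonempty, with $|I\setminus T|\ge K$. If all elements of $X_T$ are linked in $R$, then $R$ is the full product.*

**Proof** Let $t$ be an $m$-ary term transitive on all members of $\mathcal X$.

*Step 1: finding a stable algebra that repairs $R$ in many places.* Choose an ordered set $H\subseteq I\setminus T$ of at least $K/|\mathcal X|$ coordinates with the same factor $X$. A *pattern* is a sequence $(W_1,\dots,W_\ell)$ of nonempty subuniverses of $X$. It is *valid on $H$* if $W_1\times\dots\times W_\ell$ repairs $R$ at every increasing $\ell$-tuple from $H$. The pattern $(X)$ is valid.

Choose $r$ so that all absorptions among subalgebras of members of $\mathcal X$ have witnesses of arity at most $r$. The *weight* of a pattern is $\sum_j(r+1)^{|W_j|}$. If some $W_j$ in a valid pattern is not stable, we lower the weight in one of two ways.

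Suppose that a proper subuniverse $D$ absorbs $W_j$ by an $r'$-ary term $f$, with $r'\le r$. Replace $W_j$ by $r'$ copies of $D$. To see that the new pattern is valid, fix positions for it and an assignment outside them. For each $l\le r'$, put elements of $D$ at all of the $r'$ new positions except the $l$-th. Complete this to a member of $R$ by the old pattern, using the $l$-th position for $W_j$. Applying $f$ to these $r'$ tuples gives the required completion.

Suppose instead that $W_j$ has a blocker $C$. Fix positions $S$ for the pattern, and let $E=\{x\in R:x_S\in\prod_lW_l\}$. We claim that at $S$ we may replace $W_j$ by a proper subuniverse.

- If no tuple of $E$ has an element of $C$ at the position of $W_j$, use the projection of $E$ to that position.
- Otherwise use $C$. Place a tuple of $E$ having such an entry in the argument of $t$ that Definition 1 assigns to $C$. Since $E$ projects onto $X_{I\setminus S}$, transitivity lets us choose the other arguments in $E$ so as to produce any assignment outside $S$.

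By Ramsey's theorem, one replacement works for all $S$ within a large subset of $H$, to which we pass.

Both the number of steps and the length of the patterns are at most $(r+1)^{|X|}$. So for large enough $K$ we obtain a stable algebra $W$ that repairs $R$ at each of $2m$ disjoint sets $S_1,S'_1,\dots,S_m,S'_m\subseteq I\setminus T$.

*Step 2: for $(S,S')=(S_j,S'_j)$, every tuple $x$ with $x_S,x_{S'}\in W$ is in $R$.* Put $R'=\{x\in R:x_S\in W\}$ and $R''=\{x\in R':x_{S'}\in W\}$. We apply Lemma 4 three times, always taking for $Z$ the product of the remaining factors.

First apply it to $R$ with first two factors $X_T$ and $X_{S'}$, choosing $z_S\in W$. This shows that all elements of $X_T$ are linked in $R'$.

Next apply it to $R'$ with factors $X_T$ and $W$ at $S$, choosing $z_{S'}\in W$. All elements of $X_T$ are linked in $R'_z$. Every element of $W$ has a neighbor there, because $T$ is a repair set. Hence all elements of $W$ at $S$ are linked in $R''$.

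Finally apply it to $R''$ with the two copies of $W$. For every $z$, the relation $R''_z\le W\times W$ is subdirect and connected. It is full by Lemma 3.

*Step 3.* Let $b$ be any tuple. Using transitivity in each coordinate, write $b=t(x^1,\dots,x^m)$, where $x^j$ lies in $W$ on both $S_j$ and $S'_j$. This is possible because at most one argument is constrained in each coordinate. Each $x^j$ is in $R$ by Step 2, so $b\in R$. ■

## 6. Linear Forms

In this section and the next, $\mathbb A$ is any transitive algebra on $B$. Fix $o\in B$, and also write $o$ for constant tuples of it. Let $\Theta\le\mathbb A^4$ be generated by all tuples $(a,a,b,b)$ and $(a,b,a,b)$. Let $G$ be the abelian group with generators $h(a)$, for $a\in B$, and relations

$$h(o)=0,\qquad h(a)-h(b)-h(c)+h(d)=0\quad\text{for }(a,b,c,d)\in\Theta.$$

Put $\sigma_S(x)=\sum_{i\in S}h(x_i)$.

**Lemma 9** *The fibers of $\sigma_S$ are subuniverses, and $G$ is finite. Every homomorphism $\varphi$ from $\mathbb A$ to an abelian group with additive operations has the form $\varphi(o)+u\circ h$ for a group homomorphism $u$. The algebra $\mathbb A$ has a linear quotient if and only if $G\ne0$.*

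**Proof** For a term $t$, put $p_j(a)=t(o,\dots,a,\dots,o)$, with $a$ in position $j$. This map fixes $o$ and preserves $\Theta$, so $h\circ p_j=\alpha_j\circ h$ for an endomorphism $\alpha_j$ of $G$. The quadruple

$$\big(t(x_1,\dots,x_{j-1},o,\dots,o),\ t(x_1,\dots,x_j,o,\dots,o),\ o,\ p_j(x_j)\big)$$

lies in $\Theta$. Summing over $j$ gives

$$h(t(x_1,\dots,x_m))=\sum_j\alpha_jh(x_j).\tag{2}$$

Idempotence gives $\sum_j\alpha_j=\mathrm{id}$, so the fibers of $\sigma_S$ are subuniverses. If $G\ne0$, then (2) makes $h$ a linear quotient.

Given $\varphi$, the equation $\varphi(a)-\varphi(b)-\varphi(c)+\varphi(d)=0$ defines a subuniverse that contains the generators of $\Theta$. Hence $\varphi-\varphi(o)$ factors through $h$. In particular, $\varphi$ is constant if $G=0$.

If $G$ were infinite, there would be a nonzero homomorphism $u:G\to\mathbb Z$. Take $t$ transitive in (2). Then $\max uh=\sum_j\max u\alpha_jh$, and some $u\alpha_jh$ is nonconstant. Fixing $x_j$ at a point where this function is not maximal prevents $t$ from reaching a maximizer of $uh$, a contradiction. ■

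Fix $e\ge2$ with $eG=0$, and put $n_0=(q+2)e$. The map $\sigma_S$ is onto $G$ whenever $|S|\ge qe$.

**Lemma 10** *For $n\ge n_0$, every fiber $L$ of $\sigma_{[n]}$ is transitive.*

**Proof** Suppose that $C$ is a blocker of $L$. A *move* replaces $e$ equal entries of a tuple by $e$ copies of another element. Starting from a tuple in $L$, the moves at $e$ fixed positions trace out a subalgebra of $L$ isomorphic to $\mathbb A$. As $\mathbb A$ has no blocker, this subalgebra lies inside $C$ or outside $C$. So moves preserve $C$.

Moves can exchange any two entries $a,a'$. Indeed, among the other positions there are $e$ equal entries; change them to $a$. Change $e-1$ of them, together with the entry $a$, to $a'$. Change these $e-1$, together with the original entry $a'$, to $a$. Then restore the $e$ auxiliary entries.

Let $\gamma(x)\in\Gamma=\mathbb Z_e^{B\setminus\{o\}}$ count the occurrences in $x$ of each element other than $o$, modulo $e$. By the above, tuples with the same $\gamma$ are connected by moves. So $C=\gamma^{-1}(U)$ for some $U\subseteq\Gamma$.

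Let $\Gamma_0$ be the subgroup $\{g:U+g\subseteq U\}$. Since $\gamma$ maps $B^{n-2e}$ onto $\Gamma$, we have $\gamma(a)-\gamma(b)-\gamma(c)+\gamma(d)\in\Gamma_0$ exactly when

$$(a,\underbrace{b,\dots,b}_{e-1},\underbrace{c,\dots,c}_{e-1},d,y)\in C\quad\text{for all }y\in B^{n-2e}\text{ with }\gamma(y)\in U.$$

This condition defines a subuniverse of $\mathbb A^4$ containing the generators of $\Theta$. Hence $h(a)\mapsto\gamma(a)+\Gamma_0$ extends to a homomorphism $G\to\Gamma/\Gamma_0$. Thus $\gamma$ is constant modulo $\Gamma_0$ on $L$, which gives the contradiction $C=L$. ■

**Lemma 11** *Let $R\le\mathbb A^J$ have three disjoint repair sets $S_0,S_1,S_2$. There are a finite abelian group $M$ with $eM=0$ and homomorphisms $u_i:G\to M$ such that:*

1. *the form $\sum_{i\in J}u_ih(x_i)$ is constant on $R$;*
2. *tuples on $S_0$ with the same value of $\sum_{i\in S_0}u_ih(x_i)$ are linked in $R$.*

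**Proof** Being linked is a congruence of $\mathbb A^{S_0}$. Let $\psi:\mathbb A^{S_0}\to M$ be the quotient map, so that $M$ is transitive. Sending an assignment outside $S_0$ to the class of its completions defines a homomorphism $\varphi:\mathbb A^{J\setminus S_0}\to M$.

Write $\varphi(y_1,y_2)$ for the value with $y_1$ on $S_1$, $y_2$ on $S_2$, and $o$ elsewhere. This map is onto $M$ in each argument when the other is fixed. By (1), the rule

$$\varphi(y_1,o)+\varphi(o,y_2)=\varphi(y_1,y_2)$$

defines a homomorphism $+:M^2\to M$. It has the neutral element $0=\varphi(o,o)$ and surjective translations.

Apply (1) to $F(a,b,c)=(a+b)+c$. The identity $F(0,b,c)=F(0,b+c,0)$ yields associativity, and $F(a,0,0)=F(0,0,a)$ yields commutativity. So $M$ is an abelian group. Its operations are additive because $+$ is a homomorphism.

The homomorphism $\Phi(x)=\psi(x_{S_0})-\varphi(x_{J\setminus S_0})$ vanishes on $R$. Put $\Phi_i(a)=\Phi(o,\dots,a,\dots,o)-\Phi(o)$. The homomorphism $(x,g)\mapsto\Phi(x)+g$ takes equal values at $(x_i,g)=(a,0)$ and at $(x_i,g)=(o,\Phi_i(a))$ when all other entries are $o$. By (1), it does so whatever the other entries are. Hence $\Phi(x)=\Phi(o)+\sum_i\Phi_i(x_i)$.

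By Lemma 9, $\Phi_i=u_ih$ for some $u_i$, and both assertions follow. Since $\psi$ is onto, the images of the $u_i$ generate $M$, so $eM=0$. ■

## 7. Learnability From the Absence of Blockers

A *cell* is a subset of $B^n$ specified as follows. Some coordinates are fixed to constants. The others are divided into *parts* of size at least $3n_0$, and the value of $\sigma_P$ is prescribed for each part $P$. Cells are nonempty subuniverses.

Let $\mathcal X$ consist of the algebras $\mathbb A^d$ and the fibers of $\sigma_{[d]}$, for $n_0\le d<2n_0$. These are transitive by Lemma 10. Take $K$ from Proposition 8 and put $k=4Kn_0$. A *test* is a condition of one of two kinds:

- *local:* $x_J\ne b$, where $|J|\le k$ and $b\in B^J$ (for $J=\emptyset$ this always fails);
- *linear:* $\sum_iu_ih(x_i)=c$, where $u_i\in\mathrm{Hom}(G,\mathbb Z_e)$ and $c\in\mathbb Z_e$.

**Theorem 12** *Let $\mathbb A$ have no blocker. If $R\le\mathbb A^n$ does not contain a cell $L$, then some test holds throughout $R\cap L$ and fails somewhere on $L$.*

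**Proof** Replace $R$ by $R\cap L$ and discard the fixed coordinates. Divide each part into at least three *blocks* with sizes in $[n_0,2n_0)$. Let $J$ be a minimal union of blocks with $R_J\ne L_J$, and take $b\in L_J\setminus R_J$. If $J$ has at most $2K$ blocks, use the test $x_J\ne b$. Assume that it has more.

Call a part *closed* if it is contained in $J$. The set $L_J$ is defined by the equations of the closed parts. For each block $D\subseteq J$, let $X_D$ be the fiber of $\sigma_D$ through $b_D$ if $D$ lies in a closed part, and let $X_D=\mathbb A^D$ otherwise. Then $X_D\in\mathcal X$ and $\prod_DX_D\subseteq L_J$.

By minimality, any element of $L_J$ can be brought into $R_J$ by changing any one prescribed block. In a closed part, this change preserves the sum on the block. Thus each block is a repair set of $R^*=R_J\cap\prod_DX_D$, viewed as a relation on the factors $X_D$.

Choose disjoint sets $S_0,S_1,S_2$, each consisting of one block from every closed part. If no part is closed, let them be three single blocks. Each is a repair set of $R_J\le\mathbb A^J$: first satisfy the equations of the closed parts, then change one block. Lemma 11 gives an $M$-valued equation that holds on $R_J$.

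Suppose that this equation holds on all of $L_J$. Then all elements of $\prod_{D\subseteq S_0}X_D$ are linked in $R_J$. By Lemma 4, they are linked through tuples that agree with $b$ outside $S_0\cup S_1$. In such a tuple, the sums on the two chosen blocks of a closed part determine each other. So the chains stay inside $R^*$. At least $K$ blocks lie outside $S_0$, and Proposition 8 shows that $R^*$ is full. This contradicts $b\notin R^*$.

The equation therefore fails at some point of $L_J$. Compose it with a homomorphism $M\to\mathbb Z_e$ that separates its two sides at that point. ■

We will apply this theorem repeatedly, so we need a gap that does not deteriorate as cells become smaller.

**Lemma 13** *There is $\delta>0$, depending only on $\mathbb A$, such that a test that fails somewhere on a cell fails on at least a $\delta$ fraction of it.*

**Proof** The parts of a uniform element of the cell are independent.

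Consider a local test and a part $P$ meeting $J$. We claim that $x$ agrees with $b$ on $J\cap P$ with probability at least $q^{-k-n_0}$. This is clear if $|P|\le k+n_0$. Otherwise, $n_0$ coordinates outside $J$ can always be set to give the prescribed sum. So a uniform element of $B^P$ agrees with $b$ and has that sum with probability at least $q^{-k-n_0}$, which proves the claim. At most $k$ parts meet $J$.

Consider a linear test. If its form is constant on the cell, the test fails everywhere. Otherwise the contribution of some part $P$ is nonconstant. If $|P|\le n_0|G|$, the test fails with probability at least $q^{-n_0|G|}$.

If $P$ is larger, then some set $D$ of $n_0$ of its coordinates has a common coefficient $u$, and some $i\in P$ has $u_i\ne u$. Condition on all coordinates outside $D\cup\{i\}$. The form becomes a constant plus $(u_i-u)h(x_i)$, and $x_i$ can still take every value. So the test fails with probability at least $q^{-n_0-1}$. ■

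**Proposition 14** *The upper bounds of Theorem 5 hold for every target $R\le\mathbb A^n$.*

**Proof** Draw $N$ random examples, with $N$ chosen below. Partition $B^n$ into the fibers of $\sigma_{[n]}$, or into points if $n<3n_0$, and declare these cells *active*. For $d=\lceil\delta^{-1}\ln(3/\epsilon)\rceil$ rounds, process each active cell $L$ as follows.

1. Look for a test that holds on all positive examples in $L$ and fails somewhere on $L$. If there is none, *accept* $L$.
2. Otherwise split $L$ into cells on which the test is constant. For a local test, fix the coordinates of $J$. For a linear test, subdivide each part according to the coefficients $u_i$. In either case, also fix all coordinates of any part that has become smaller than $3n_0$. Take all choices of values and sums consistent with $L$.
3. *Reject* the new cells on which the test fails, and make the others active.

Predict $1$ exactly on the accepted cells.

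*Number of cells.* Each cell produced has at most $|G|^d$ parts. Its parts and fixed coordinates together number at most some $w=O(d|G|^d)$. Its measure is at least $q^{-n_0w}$, so the partition always has at most $\Lambda=q^{n_0w}$ cells. Over all runs, at most $\Delta=(w+q)^n|G|^w$ different cells can occur. If $G=0$, a cell is determined by its fixed coordinates and their values, and we take $\Delta=(qn+1)^w$. Set

$$N=\lceil(3\Lambda/\epsilon)\ln(3\Delta/\epsilon)\rceil.$$

This is $\mathrm{poly}(1/\epsilon)\log n$ if $G=0$, and $2^{\mathrm{poly}(1/\epsilon)}n$ otherwise.

*Error.* Accepted cells lie in $R$ by Theorem 12. By Lemma 13, the cells still active at the end have total measure at most $(1-\delta)^d\le\epsilon/3$. With probability at least $1-\epsilon/3$, every possible cell $L$ with $\mu(R\cap L)>\epsilon/(3\Lambda)$ contains a positive example. Rejected cells contain none, so in that event they meet $R$ in measure at most $\epsilon/3$. The total error is at most $\epsilon$.

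*Time.* There are $O(n^k)$ local tests, and whether one fails somewhere on $L$ can be checked part by part. If $L$ has no positive example, the local test with $J=\emptyset$ applies. Otherwise, the linear forms that are constant on its positive examples make up a group, whose generators can be found by linear algebra over $\mathbb Z_e$. It suffices to check whether each generator is constant on $L$. For a part of size at most $n_0|G|$, this is done by enumeration. For a larger part, it means that all coefficients agree, by the proof of Lemma 13. ■

**Proof of Theorem 7** Suppose that $\mathbb A$ has no blocker and $n\ge3n_0$. For each fiber of $\sigma_{[n]}$ and each test, consider the subset of the fiber on which the test fails. If it is nonempty, it has measure at least $\delta q^{-n_0}$. By Theorem 12, a sample that meets all these nonempty sets generates $\mathbb A^n$. There are $\mathrm{poly}(n)$ such sets if $G=0$, and $2^{O(n)}$ in general. A union bound gives both upper bounds.

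Fewer than $\log_qn$ tuples all satisfy some equation $x_i=x_j$ with $i\ne j$, and so do not generate $\mathbb A^n$. By (2), the subalgebra generated by $N$ tuples has at most $|\mathrm{End}(G)|^N$ coordinatewise images under $h$. If $G\ne0$, then $\mathbb A^n$ has at least $2^n$ such images. This gives both lower bounds.

If $C$ is a blocker, the tuples with an entry in $C$ form a proper subuniverse of measure $1-(1-|C|/q)^n$. So $2^{\Omega(n)}$ random tuples are needed. Conversely, $O(nq^n)$ random tuples cover $B^n$ with probability at least $1/2$. ■

## 8. Hardness From Packings

In this section $\mathbb A$ is again the algebra of idempotent polymorphisms of an arbitrary $\mathbf B$.

**Lemma 15** *If $\mathbb A^n$ has $N$ nonempty subuniverses at pairwise distance at least $\eta$, then $\mathrm{Lab}_{\mathbf B}(n+q,\epsilon)\ge\log_2N-1$ for all $\epsilon\le\eta q^{-q}/5$.*

**Proof** Let $\bar a$ list the elements of $B$. For each given subuniverse $R$, close $\{\bar a\}\times R$ under all polymorphisms of $\mathbf B$. The result is a solution space, as is every nonempty relation invariant under the polymorphisms (Geiger, 1968). Its section at $\bar a$ is $R$, because a polymorphism that maps copies of $\bar a$ to $\bar a$ is idempotent. We obtain $N$ targets at pairwise distance at least $5\epsilon$.

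Consider a learner that uses $\ell$ labels. Fix its coins and its random example points so that its average error over these targets is at most $\epsilon$. The labels now determine its prediction function, so there are at most $2^\ell$ such functions. At least $N/2$ targets are predicted with error at most $2\epsilon$, and no function serves two of them. ■

**Proposition 16** *The lower bounds of Theorem 5 hold.*

**Proof** We apply Lemma 15. In case 1, use the $n$ subuniverses $\{x:x_i=o\}$, which have pairwise distance at least $1/q$.

In case 2, use the $2^n$ subuniverses $\{x:\sigma_S(x)=0\}$, for $S\subseteq[n]$. Each has measure at least $q^{-n_0}$. If $i\in S\setminus S'$, then, given the other coordinates, some value of $x_i$ makes $\sigma_S\ne0$ without affecting $\sigma_{S'}$. So the distances are at least $q^{-n_0-1}$.

In case 3, we encode monotone functions, for which bounds of this order are known (Bshouty and Tamon, 1996). We use the random construction of Talagrand (1996). Let $C$ be a blocker, $p=|C|/q$, and $c(x)=\{i:x_i\in C\}$. Every term $t$ has an index $j$ with $c(t(x^1,\dots,x^m))\supseteq c(x^j)$. So every upward closed condition on $c(x)$ defines a subuniverse.

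Put $\kappa=\lfloor\sqrt n\rfloor$ and $r=\lfloor p^{-\kappa}\rfloor$, and choose independent uniform $\kappa$-subsets $T_1,\dots,T_r$ of $[n]$. At least three quarters of all $x$ satisfy $\big||c(x)|-pn\big|\le\sqrt n$. For these,

$$\pi=\Pr[T_j\subseteq c(x)]=\prod_{i=0}^{\kappa-1}\frac{|c(x)|-i}{n-i}=\Theta(p^\kappa).$$

So exactly one $T_j$ lies in $c(x)$ with probability $r\pi(1-\pi)^{r-1}=\Omega(1)$. Let $U_j$ be the set of $x$ for which $j$ is the only such index. We can fix the $T_j$ so that $\nu=\sum_j\mu(U_j)=\Omega(1)$. Also $\mu(U_j)\le p^\kappa$.

For $Y\subseteq[r]$, let $R_Y=\{x:T_j\subseteq c(x)\text{ for some }j\in Y\}$. The distance between $R_Y$ and $R_{Y'}$ is at least $\sum_{j\in Y\triangle Y'}\mu(U_j)$. For fixed $Y$, Hoeffding's inequality shows that this sum is below $\nu/4$ for at most an $\exp(-\nu p^{-\kappa}/8)$ fraction of all $Y'$. Greedy selection gives $\exp(\Omega(p^{-\kappa}))$ subuniverses at pairwise distance at least $\nu/4$, of which at most one is empty. ■

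## 9. A Blocker That Does Not Make Short Queries Hard

Let $\mathbf D$ have universe $\{0,1,2\}$, the three singleton relations, and the relation

$$Q(x,y,z)\iff\big[x=y=0\Rightarrow z=0\big]\ \text{ and }\ \big[(x=2\text{ or }y=2)\Rightarrow z=2\big].$$

This is a disjunction gate with an undetermined value $1$, similar in spirit to gates used by Zhuk and Martin (2022). A gate that depends on many uniform inputs is almost always forced to $2$, and the learner exploits this.

**Proof of Theorem 6** The query

$$\exists y_0\dots y_n\ \Big(y_0=0\wedge y_n=2\wedge\bigwedge_{i=1}^nQ(y_{i-1},x_i,y_i)\Big)$$

defines the set of nonzero tuples. Suppose that $\{1,2\}$ were not a blocker. Then some $n$-ary polymorphism would vanish, for each $j$, at a tuple whose $j$-th entry is nonzero. The matrix with these rows has nonzero columns and is mapped to the zero tuple, a contradiction. So $\mathbf D$ is in case 3.

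*Preprocessing.* Run the procedure of Proposition 14 starting from $\{0,1,2\}^n$, with subcubes as cells and only local tests on at most two coordinates. Here $\delta=1/9$. The same analysis gives $\mathrm{poly}(1/\epsilon)$ subcubes, and predicting $0$ outside the accepted ones contributes error at most $\epsilon$.

We learn each accepted subcube separately, sampling from it by membership queries. Regard its fixed coordinates as quantified variables with unary atoms. Since no test was found, the target projects fully onto every set of at most two free variables. Replace each equality $u=v$ by the equivalent $Q(u,u,v)\wedge Q(v,v,u)$, and let $s$ bound the number of variables.

*Negative tuples.* For each atom $Q(u,v,w)$, draw arcs from $u$ and $v$ to $w$. Let $\mathrm{supp}(v)$ be the set of free variables from which $v$ is reachable, by a possibly empty path. Given a tuple $x$, say that a variable is *assigned* $a$ if it has the unary atom $\{a\}$ or is free with value $a$. Define three sets:

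- $V_0(x)$ is the least set that contains the variables assigned $0$, and contains $w$ whenever it contains $u$ and $v$ for an atom $Q(u,v,w)$;
- $V_1(x)$ consists of the variables assigned $1$;
- $V_2(x)$ consists of the variables reachable from one assigned $2$.

Then $x$ is negative exactly when there is a *conflict*, that is, a variable in two of these sets. Indeed, if there is none, we obtain a solution by putting $0$ on $V_0$, $2$ on $V_2$, and $1$ elsewhere.

No free variable is reachable from another, since the pair $(2,0)$ would then be missing from a projection. A free variable has no unary atom, and unary atoms alone do not force it into $V_0$ or $V_2$. So conflicts never occur at free variables. Consequently, *changing entries of a positive tuple to $1$ keeps it positive*.

*Short certificates.* Put $\lambda=\lceil\log_{3/2}(s/\epsilon)\rceil+2$. Call $v$ *large* if $|\mathrm{supp}(v)|\ge\lambda$, and *small* otherwise. Call $x$ *typical* if it has a $2$ in the support of every large variable. All but an $\epsilon$ fraction of tuples are typical.

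We reduce a negative tuple $x$ by membership queries, as in Angluin's (1988) learner for monotone DNF. Go through its zeros, changing each to $1$ if the tuple stays negative, and call the result $x'$. Do the same with the twos to obtain $x''$. By monotonicity, the set of zeros of $x'$ and the set of twos of $x''$ are minimal. A conflict needs at most one entry $2$, so $x''$ has at most one.

Suppose that $x$ is typical. We claim that the zeros of $x'$ lie in the supports of at most two small variables. If $V_0(x')$ contains a large variable, let $w$ be the first to enter it. Then $w\in V_2(x')$, so $w$ is a conflict. It entered $V_0$ through a unary atom or through two small variables $u,v$. Only zeros in $\mathrm{supp}(u)\cup\mathrm{supp}(v)$, if any, are needed for this conflict. If $V_0(x')$ has no large variable, then any conflict needs only zeros from one small support. Minimality proves the claim.

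So typical negative tuples yield at most $\Lambda=s^24^\lambda(n+1)$ different tuples $x''$. This number is polynomial in $s$, $n$ and $1/\epsilon$.

*Prediction.* Draw $N=\lceil\Lambda/\epsilon\rceil$ tuples and reduce the negative ones. Predict that $y$ is negative if it agrees with some resulting $x''$ wherever $x''$ is not $1$. By monotonicity, positive tuples are never misclassified. A negative $y$ is misclassified only if it is atypical or its reduction $y''$ was not seen.

Let $p_j$ be the probability that a uniform tuple is typical, negative, and has the $j$-th possible reduction. The error on the subcube is at most

$$\epsilon+\sum_jp_j(1-p_j)^N\le\epsilon+\Lambda/N\le2\epsilon.$$

The total error is at most $3\epsilon$, and rescaling $\epsilon$ completes the proof. ■

## 10. Open Issues

Two questions remain. First, we do not know whether the running time in case 2 of Theorem 5 can always be made polynomial in $1/\epsilon$, as it can for structures with few subpowers. Second, we have not classified case 3 when time polynomial in the size of the query is allowed. Example 1 and Theorem 6 show that, under cryptographic assumptions, it contains both hard and learnable structures.
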